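\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bt}{\boldsymbol{\theta}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Sharp Smoothness Threshold for Super-fast Rates of\\ Two-Layer ReLU Classifiers under the Hard Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary classification on $[0,1]^d$, $d\ge2$, under the hard margin condition, using wide two-layer ReLU networks that minimize the square or logistic loss with weight decay. We show that their convergence rates undergo a sharp transition at smoothness $s_*=(d+3)/2$. Our main result is a single distribution, with regression function in $\Cs^s$ for every $s<s_*$, on which these networks have no super-fast rate. For infinitely many sample sizes $n$, with probability at least $1/2$, every global minimizer has excess risk at least $1/(72n)$, simultaneously for all regularization parameters and all widths above $\log n$. For $s>s_*$, on the other hand, the rate is exponential for every marginal distribution. The distribution that defeats two layers is learned at an exponential rate by three layers, by two layers with the hinge loss, and by histogram and kernel rules. The proof rests on a Runge phenomenon for ReLU networks: oscillations of the target that are arbitrarily small in $\Cs^s$ force every interpolant of nearly minimal norm to take the wrong sign elsewhere.
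\end{abstract}

\section{Introduction}

Margin conditions \cite{MT} explain why a classifier can converge much faster than the regression estimate from which it is built. The strongest of them, the \emph{hard margin condition}, asks that $\eta(x)=\mathbb E[Y\mid X=x]$ stay away from zero. If $\eta$ is also continuous, the two classes lie at a positive distance from each other, and classical methods have exponentially small excess risk \cite{AT,KB}. For a histogram rule nothing more is needed. Once no cell meets both classes, each of the finitely many cells of positive mass takes the correct majority vote with probability $1-\mathcal O(e^{-cn})$.

Tepakbong, Zhou and Zhou \cite{TZZ} asked whether neural networks fall behind classical methods in this regime. For empirical risk minimization (ERM) with the square loss and a penalty on the weights, they obtained \emph{super-fast} rates $\mathcal O(n^{-\alpha})$, $\alpha>1$, under further assumptions on the minimizers and on the approximation of $\eta$. They left open whether ordinary $\Cs^s$ smoothness gives exponential rates, whether it gives super-fast rates for further architectures such as the shallow ReLU networks of Yang and Zhou, and what happens for other losses.

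We answer these questions for wide two-layer ReLU networks with weight decay, at every smoothness other than $s_*=(d+3)/2$. Above $s_*$ the rate is exponential. Below $s_*$ these networks do fall behind: on one fixed distribution, no choice of the regularization parameter, even by an oracle, gives a rate $o(n^{-1})$.

\subsection{Related works}

Exponential rates under the hard margin condition are known for local polynomial estimators \cite{AT}, kernel methods \cite{KB,PRB,CV}, and networks in the neural tangent kernel regime \cite{HWWL,NS}. They also hold in some problems for mean-field networks trained by Langevin dynamics \cite{SWON}. For deep networks, \cite{KOK,ZSZ} obtain worst-case rates that reach $n^{-1}$, up to logarithms, under the hard margin condition. The matching minimax lower bounds apply to all methods and let the distribution vary with $n$, so they do not separate networks from other rules. Our lower bound holds for a fixed distribution, in the sense of \cite{AL,BHMVY}. We borrow from that literature the use of atoms with rapidly decreasing masses.

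Weight decay on two-layer networks is equivalent to a variation-norm penalty, which can be described through the Radon transform \cite{Bach,OWSS}. Yang and Zhou \cite{YZ} proved that functions in $\Cs^s$ have finite variation norm when $s>s_*$. They also showed that shallow networks still attain the minimax $L^2$ rate, up to logarithms, when $s<s_*$. For targets of finite norm, Park, Pelakh and Wojtowytsch \cite{PPW} proved locally uniform subsequential convergence of regularized minimizers to minimum-norm interpolants. These results do not decide our question below $s_*$. Indeed, the Bayes classifier is always the sign of a function of finite norm, so there is no obstruction from approximation theory.

Known negative results have other sources: noisy interpolation \cite{JVS}, failure of gradient descent \cite{HS}, sampling complexity in the uniform norm \cite{BGV}, or a bad choice among many unregularized minimizers \cite{Peng}. Ours concerns all global minimizers at all levels of regularization. Separations between two and three layers are known for width \cite{ES}, for sample complexity as $d\to\infty$ \cite{POWSS}, and for norm-constrained approximation of H\"older functions just below $s_*$ \cite{Maiale}. We obtain a separation between $n^{-1}$ and $e^{-cn}$ in each fixed dimension. As in \cite{ES}, its three-layer half exploits radial oscillations, and it uses a composition estimate of the kind found in \cite{Maiale}.

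\subsection{Our Contributions}

\begin{itemize}
\item Theorem~\ref{thm:lower}, the main result, rules out super-fast rates for two-layer networks below smoothness $s_*$. It covers the square loss, the clipped square loss of \cite{TZZ}, and the logistic loss.
\item Theorem~\ref{thm:upper} shows that $s_*$ is the exact threshold, and that a third layer or the hinge loss restores an exponential rate on the same distribution. Its statistical part adapts a standard argument for kernel methods.
\item Theorem~\ref{thm:runge} is the deterministic statement behind the lower bound. It gives one target and one sequence of nodes such that, at \emph{every} stage, all interpolants of nearly minimal norm have the wrong sign at a later node.
\end{itemize}

\subsection{Notations}

Throughout, $d\ge2$, $\X=[0,1]^d$, $s_*=(d+3)/2$ and $\sigma(t)=\max\{t,0\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm on $\X$, and $\|\nu\|$ for the total variation of a signed measure. The H\"older space of order $s>0$ is $\Cs^s(\X)$. A function on $\X$ is \emph{smooth} if it is the restriction of a $C^\infty$ function on $\R^d$.

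\section{Problem setting}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with law $\rho$ on $\X\times\{-1,1\}$, marginal $\rho_X$ and regression function $\eta$. The excess risk of $f:\X\to\R$ is
\[
\E(f)=\mathbb P(\sgn f(X)\ne Y)-\mathbb P(\sgn\eta(X)\ne Y).
\]
It is at least $\int|\eta|\mathbf 1_{\{f\eta<0\}}\,d\rho_X$, and it vanishes if $f\eta>0$ almost surely. The \emph{hard margin condition} holds if $\mathbb P(|\eta(X)|>\delta)=1$ for some $\delta>0$. As in \cite{TZZ}, no density assumption is made on $\rho_X$.

\subsection{Empirical Risk Minimization}

A network $f(\cdot;\bt)$ of depth $L$ and width $W$ is a composition of $L$ affine maps, with $\sigma$ applied between them and $W$ units in each hidden layer. Thus a two-layer network is
\[
f(x;\bt)=c+\sum_{i=1}^W a_i\,\sigma(w_i\cdot x+b_i).
\]
Let $|\bt|^2$ be the sum of the squares of all weights and biases. For a loss $\phi$ and $\lambda>0$, a \emph{solution} of the $\lambda$-ERM problem is any $\widehat f=f(\cdot;\widehat\bt)$ with
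\begin{equation}\label{eq:erm}
\widehat\bt\in\argmin_{\bt}J(\bt),\qquad J(\bt)=\frac1n\sum_{i=1}^n\phi\big(Y_if(X_i;\bt)\big)+\lambda|\bt|^2 .
\end{equation}

We call $\phi$ a \emph{probabilistic loss} if it is one of
\[
(1-t)^2,\qquad (1-\operatorname{clip}(t))^2,\qquad \log(1+e^{-t}),
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$. The second choice gives the objective of \cite{TZZ} with the $\ell_2$ penalty. The conditional risk
\[
C_p(t)=\tfrac{1+p}2\phi(t)+\tfrac{1-p}2\phi(-t)
\]
is minimized at $\Lambda(p)=p$ for the first two losses, and at $\Lambda(p)=\log\frac{1+p}{1-p}$ for the third. The following properties are elementary.
\begin{itemize}
\item[(L1)] For $|p|\le7/8$, $C_p$ is non-increasing on $(-\infty,\Lambda(p)]$. For every $\delta>0$,
\[
\kappa(\delta):=\inf\big\{C_p(t)-C_p(\Lambda(p)):\ |p|\le7/8,\ |t-\Lambda(p)|\ge\delta\big\}>0 .
\]
\item[(L2)] $\phi(t)\ge\phi(0)-2|t|$ for all $t$, and $C_p(t)\le\phi(0)-pt/2+t^2$ for $p,t\in[0,1]$.
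\end{itemize}

\subsection{The variation space}

Let $\V$ be the space of functions $f(x)=\int_{\Sph^d}\sigma(w\cdot x+b)\,d\mu(w,b)$ on $\X$, where $\mu$ is a finite signed measure. The norm $\|f\|_\V$ is the least possible value of $\|\mu\|$ \cite{Bach}. We use three known facts.
\begin{itemize}
\item[(V1)] Each $f\in\V$ is $\|f\|_\V$-Lipschitz, and $\|f\|_\infty\le\sqrt{d+1}\,\|f\|_\V$. Closed balls of $\V$ are compact for $\|\cdot\|_\infty$. Each $f\in\V$ is a uniform limit of functions given by finitely supported $\mu$ with $\|\mu\|\le\|f\|_\V$.
\item[(V2)] Two-layer networks satisfy $2\|f(\cdot;\bt)\|_\V\le|\bt|^2+1$. Conversely, at any $m$ points, each $f\in\V$ agrees with a two-layer network of width $m+1$ with $|\bt|^2\le2\|f\|_\V$.
\item[(V3)] If $s>s_*$, then $\|f\|_\V\le C_{d,s}\|f\|_{\Cs^s(\X)}$.
\end{itemize}
The first half of (V2) follows from $2|a_i||(w_i,b_i)|\le a_i^2+|(w_i,b_i)|^2$ and $2|c|\le c^2+1$. The second follows from Carath\'eodory's theorem and the homogeneity of $\sigma$. Fact (V3) is \cite[Theorem 2.1]{YZ}, transferred from the ball to the cube by extension and an affine change of variables.

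\section{Main results}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $\phi$ be a probabilistic loss. There is a distribution $\rho$ with
\[
\mathbb P(|\eta(X)|>1/9)=1,\qquad \|\eta\|_\infty\le3/4,\qquad \eta\in\Cs^s(\X)\ \text{ for every } s<s_*,
\]
for which the following holds at depth $L=2$.
\begin{itemize}
\item[(i)] For infinitely many $n$, there is an event of probability at least $1/2$ on which, for all $W\ge\log n$ and all $\lambda>0$, every solution of \eqref{eq:erm} satisfies
\[
\E(\widehat f)\ge\frac1{72\,n}.
\]
\item[(ii)] Let $0<\alpha<1$. For infinitely many $n$, there is an event of probability at least $1/2$ on which, for all $W\ge\log n$ and all $\lambda\ge n^{-\alpha}$, every solution of \eqref{eq:erm} satisfies
\[
\E(\widehat f)\ge\frac{n^{-\alpha}}{\log n}.
\]
\end{itemize}
\end{theorem}

The events do not depend on $W$ or $\lambda$. Hence $\limsup_n n\,\mathbb E[\E(\widehat f)]\ge1/144$ even if the width $W\ge\log n$, the regularization and the minimizer are all chosen with knowledge of the sample and of $\rho$. Part (ii) shows that schedules $\lambda=n^{-\alpha}$ do polynomially worse.

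\subsection{Upper bounds and the sharp threshold}

\begin{theorem}\label{thm:upper}
Assume that the hard margin condition holds and that $\eta$ is continuous. Consider any of the following cases.
\begin{itemize}
\item[(a)] $\phi$ is probabilistic, $L\ge2$, and $\eta\in\Cs^s(\X)$ for some $s>s_*$. For the logistic loss, assume also $\|\eta\|_\infty<1$.
\item[(b)] $\phi$ is probabilistic, $L\ge3$, and $\rho$ is the distribution constructed for Theorem~\ref{thm:lower}.
\item[(c)] $\phi(t)=\max\{1-t,0\}$ is the hinge loss and $L\ge2$.
\end{itemize}
Then for each sufficiently small $\lambda>0$ there are $W_0,C,c>0$, depending on $\rho,\phi,L$ and $\lambda$, with the following property. For all $W\ge W_0$ and $n\ge1$, with probability at least $1-Ce^{-cn}$, every solution of \eqref{eq:erm} has $\E(\widehat f)=0$.
\end{theorem}

\begin{corollary}
Consider two-layer networks of width at least $\log n$ with a probabilistic loss, and the hard margin distributions with $\eta\in\Cs^s(\X)$ and $\|\eta\|_\infty<1$. If $s>s_*$, each such distribution is learned at an exponential rate for a suitable $\lambda$. If $s<s_*$, there is one on which no choice of $\lambda$ gives expected excess risk $o(n^{-1})$.
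\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:upper} applies equally to a reproducing kernel Hilbert space with a continuous kernel that contains $\Lambda\circ\eta$. So the distribution of Theorem~\ref{thm:lower} is also learned at an exponential rate, with the same loss, by Sobolev kernels of any order in $(d/2,s_*)$.
\end{remark}

\subsection{A Runge phenomenon for two-layer networks}

Let $\Gamma(u)$ be the infimum of all $M$ such that $u$ is a uniform limit on $\X$ of three-layer networks, of any width, with zero output bias and $|\bt|^2\le M$.

\begin{theorem}\label{thm:runge}
Let $0<\tau\le1/40$. There are a function $F\in\bigcap_{s<s_*}\Cs^s(\X)$, distinct nodes $x_0,x_1,\ldots\in\X$, marked indices $2\le j_0<j_1<\cdots$ and tolerances $\delta_1,\delta_2,\ldots>0$ with the following properties. Write
\[
N_j=\min\{\|f\|_\V:\ f(x_i)=F(x_i)\text{ for }0\le i\le j\}.
\]
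\begin{itemize}
\item[(R1)] $\|F\|_\infty\le3/4$, $|F(x_j)|\ge1/4$ for all $j$, and $\Gamma(F)<\infty$.
\item[(R2)] $F(x_0)=1/2$, $F(x_{j_0})<0$, $|x_0-x_{j_0}|=\tau$, $N_1\le1/2$ and $\delta_1=1/4$.
\item[(R3)] Let $j\ge1$, and let $j_k$ be the first marked index larger than $j$. If
\[
\|f\|_\V\le N_j+2\qquad\text{and}\qquad |f(x_i)-F(x_i)|\le\delta_j\ \text{ for }0\le i\le j-1,
\]
then $f(x_{j_k})F(x_{j_k})<0$.
\end{itemize}
\end{theorem}

In (R3), $f$ has enough norm to fit $x_j$ but is not required to fit it. This is what lets us follow the whole regularization path, including the values of $\lambda$ at which a node is only partly fitted.

The mechanism is as follows. A smooth bump $G$, supported in a ball that contains no data, is a mixture of neurons. Bunch the kinks of these neurons onto a fine comb of frequency $k$. This changes $G$ only by a radial wave of amplitude $k^{-s_*}$, which is small in $\Cs^s$ for $s<s_*$. The wave can nevertheless be detected outside the ball, and any two-layer network that reproduces it must pay for the comb. The comb brings the bump with it, and removing the bump costs additional norm. Weight decay therefore keeps the bump. A third layer avoids the problem because it produces radial waves cheaply.

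\section{Conclusion and discussion}

Under the hard margin condition, wide two-layer ReLU networks with weight decay and a probabilistic loss need $(d+3)/2$ derivatives to guarantee what a histogram achieves with continuity alone. They spend their norm on fluctuations of $\eta$ that are irrelevant to classification, and the cheapest way to fit those fluctuations creates errors elsewhere. Several questions remain open.
\begin{itemize}
\item \textbf{Deeper networks.} Three layers learn our distribution at an exponential rate. We do not know whether each fixed depth has its own positive threshold.
\item \textbf{Regular marginals.} Our marginal is discrete with rapidly decreasing masses, a class that also appears in the examples and lower bounds of \cite{TZZ}. The threshold may be smaller for densities bounded above and below.
\item \textbf{Other regularization.} The lower bound does not cover bounded widths, other activations or other $\ell_p$ penalties. We have also not treated the endpoint $s=s_*$.
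\end{itemize}

\section{Proofs}

\subsection{Preliminary results}

We use the method of stationary phase in the following form \cite[\S7.7]{Hor}, \cite[\S1.1]{Sogge}. Consider $\int e^{ik\varphi(y,p)}a(y,p)\,dy$ over an $m$-dimensional manifold. Here $\varphi$ is real and smooth, $p$ is a parameter in a compact set, and $a$ ranges over a bounded subset of $C_c^\infty$. If $\varphi(\cdot,p)$ has no critical point on the common support, the integral is $\mathcal O(k^{-N})$ for every $N$. Suppose instead that the only possible critical point there is a nondegenerate one, $y(p)$, depending smoothly on $p$. Then
\[
k^{m/2}e^{-ik\varphi(y(p),p)}\int e^{ik\varphi}a\,dy=(2\pi)^{m/2}|\det\varphi''|^{-1/2}e^{i\pi\operatorname{sig}(\varphi'')/4}\,a(y(p),p)+\mathcal O(1/k),
\]
where $\varphi''$ is the Hessian at $y(p)$, and all $p$-derivatives of the left side stay bounded. These estimates are uniform in $a$ and $p$.

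\begin{lemma}\label{lem:gamma}
The cost $\Gamma$ is subadditive and lower semicontinuous under uniform convergence, and $\Gamma(f)\le3(2\|f\|_\V)^{2/3}$. Moreover, let $f_1,f_2\in\V$, let $Q\subset\R^2$ be a square containing the range of $(f_1,f_2)$, and let $\Phi$ lie in the variation space $\V(Q)$. Then
\[
\Gamma\big(\Phi(f_1,f_2)\big)\le3\Big(\|\Phi\|_{\V(Q)}\big(1+\|f_1\|_\V+\|f_2\|_\V\big)\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
Subadditivity follows by placing networks in parallel, and lower semicontinuity by a diagonal argument. Put $\tilde x=(x,1)$. By homogeneity, a network $A_3\sigma(A_2\sigma(A_1\tilde x))$ can be rescaled so that $|\bt|^2=3(|A_1||A_2||A_3|)^{2/3}$. By (V1), $f$ is a uniform limit of functions $a\cdot\sigma(A\tilde x)$ with $|a|^2=|A|^2\le\|f\|_\V$. The identity $t=\sigma(t)-\sigma(-t)$ then gives the first bound.

For the second, put $M=1+\|f_1\|_\V+\|f_2\|_\V$. Approximate $(f_1,f_2,1)$ by $A'\sigma(A\tilde x)$ with $|A|^2,|A'|^2\le M$. Approximate $\Phi(y)$ by $a\cdot\sigma(A''(y,1))$ with $|a|^2,|A''|^2\le\|\Phi\|_{\V(Q)}$. The composition has matrices $A$, $A''A'$ and $a$, whose norms have product at most $M\|\Phi\|_{\V(Q)}$.
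\end{proof}

\paragraph{Hyperplanes.} Let $Z=\Sph^{d-1}\times[-\sqrt d,\sqrt d]$, equipped with the measure $d\omega\,db$. For $v=(\omega,b)\in Z$ and a finite signed measure $\nu$ on $Z$, set
\[
\sigma_v(x)=\frac{\sigma(\omega\cdot x-b)}{\sqrt{1+b^2}},\qquad T\nu=\int_Z\sigma_v\,d\nu(v).
\]
We identify integrable functions on $Z$ with measures. Then $\|T\nu\|_\V\le\|\nu\|$, and $\sigma_v-\sigma_{-v}$ is affine. Let $Z^\circ$ be the open set of those $v$ whose hyperplane $\{\omega\cdot x=b\}$ meets the interior of $\X$.

\begin{lemma}\label{lem:rep}
Every smooth $G$ on $\X$ equals $Tg$ for some $g\in L^1(Z^\circ)$.
\end{lemma}

\begin{proof}
Extend $G$ to an element of $C_c^\infty(\R^d)$. Fourier inversion in polar coordinates gives $G(x)=\int_{\Sph^{d-1}}G_\omega(\omega\cdot x)\,d\omega$, with real profiles $G_\omega$ that are uniformly bounded in $C^2(\R)$. Let $[t_-,t_+]$ be the range of $\omega\cdot x$ on $\X$. On this interval, $G_\omega(t)$ equals an affine function plus $\int_{t_-}^{t_+}G_\omega''(b)\sigma(t-b)\,db$. This proves the claim up to an affine function.

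For $g\in L^1(Z^\circ)$, the density $g(v)-g(-v)$ is mapped by $T$ to $\int g(v)(\omega\cdot x-b)(1+b^2)^{-1/2}\,dv$. Every affine function has this form, because the open set $Z^\circ$ spans $\R^{d+1}$.
\end{proof}

\paragraph{Windows.} Fix $0<\tau\le1/40$. Let $B$ be the open ball of radius $\tau$ around the center $z_0$ of $\X$. Put
\[
D=\X\setminus B,\qquad \Omega=\operatorname{int}\X\setminus\overline B .
\]
Given $o\in\R^d$, define
\[
\beta(v)=b-\omega\cdot o,\qquad \xi(v)=o+\beta(v)\,\omega .
\]
Thus $\xi(v)$ is the orthogonal projection of $o$ onto the hyperplane $v$. The map $\xi$ is a diffeomorphism from $\{\beta>0\}\subset\Sph^{d-1}\times\R$ onto $\R^d\setminus\{o\}$. The \emph{window} with origin $o$ is the open set
\[
U=\{v:\ \beta(v)>1/2,\ \xi(v)\in\Omega\}\subset Z^\circ .
\]
It is disjoint from $-U$. The windows cover $Z^\circ$. Indeed, since $d\ge2$, a hyperplane $v\in Z^\circ$ contains interior points of $\X$ arbitrarily close to $\partial\X$. So it contains some $\xi\in\Omega$, and we can take $o=\xi-\omega$.

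The next lemma says that oscillations in a window produce small functions.

\begin{lemma}\label{lem:small}
Let $U$ be a window and let $g\in C_c^\infty(U)$ be real. Then $Tg$ and $I_k=T(g\cos(k\beta))$ are smooth. For every $s<s_*$,
\[
\|I_k\|_{\Cs^s}+\Gamma(I_k)\longrightarrow0\qquad(k\to\infty).
\]
\end{lemma}

\begin{proof}
Write $y=x-o$, and write $g/\sqrt{1+b^2}$ as a function $a(\omega,\beta)$. Then
\[
I_k(x)=\operatorname{Re}\int_{\Sph^{d-1}}H_k(\omega,\omega\cdot y)\,d\omega,\qquad H_k(\omega,t)=\int a(\omega,\beta)e^{ik\beta}\sigma(t-\beta)\,d\beta .
\]
The function $H_k$ vanishes for $t\le1/2$ and satisfies $\partial_t^2H_k=a(\omega,t)e^{ikt}$. This gives smoothness, including for $k=0$.

Fix an integer $S>s_*$ and put $a_k=-\sum_{l=0}^{S}(l+1)(i/k)^l\partial_t^la$. Then
\[
\partial_t^2\big(k^{-2}a_ke^{ikt}\big)=-e^{ikt}(1-ik^{-1}\partial_t)^2a_k=(a+k^{-S-1}e_k)e^{ikt},
\]
where $a_k$ and $e_k$ are bounded in $C_c^\infty$ and supported in $\supp a$. Hence $H_k-k^{-2}a_ke^{ikt}$ and its first $S$ derivatives in $t$ are $\mathcal O(1/k)$ on bounded sets. It follows that
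\[
I_k=k^{-s_*}\operatorname{Re}\big(A_ke^{ik|y|}\big)+R_k,\qquad
A_k(x)=k^{\frac{d-1}2}\int_{\Sph^{d-1}}a_k(\omega,\omega\cdot y)e^{ik(\omega\cdot y-|y|)}\,d\omega,
\]
with $\|R_k\|_{\Cs^S}\to0$.

The integrand vanishes unless $\omega\cdot y>1/2$. So $A_k=0$ for $|y|\le1/2$, and the only possible critical point on the support is $\omega=y/|y|$, which is nondegenerate. By stationary phase, $A_k$ is bounded in $\Cs^S$. The main term therefore has $\Cs^j$ norm $\mathcal O(k^{j-s_*})$ for integers $0\le j\le S$. By interpolation, its $\Cs^s$ norm is $\mathcal O(k^{s-s_*})$.

By (V3) and Lemma~\ref{lem:gamma}, $\Gamma(R_k)\to0$. Let $\varrho$ be a smooth function equal to $|y|$ where $|y|\ge1/2$. The functions $\varrho$, $\operatorname{Re}A_k$ and $\operatorname{Im}A_k$ are bounded in $\V$. On a fixed square, $(u,t)\mapsto u\cos kt$ and $(u,t)\mapsto u\sin kt$ have variation norm $\mathcal O(k^2)$. To see this, extend $u\mapsto u$ to a Schwartz function and write it as a Fourier integral in a variable $\zeta$. By Taylor's formula, each resulting plane wave of frequency $(\zeta,\pm k)$ has norm $\mathcal O(1+\zeta^2+k^2)$. Lemma~\ref{lem:gamma} now bounds $\Gamma$ of the main term by $\mathcal O(k^{2(2-s_*)/3})$, which tends to zero because $s_*>2$.
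\end{proof}

Conversely, oscillations in a window cannot be hidden inside $B$.

\begin{lemma}\label{lem:visible}
Let $U$ be a window and let $r$ be smooth. Let $(\nu_k)$ be a bounded sequence of signed measures on $Z$ whose restrictions to $-U$ vanish. Suppose that each $T\nu_k-r$ agrees on $\Omega$ with an affine function. Then, for every $A\in C_c^\infty(U)$ and every integer $l\ne0$,
\[
\int Ae^{ilk\beta}\,d\nu_k\longrightarrow0\qquad(k\to\infty).
\]
\end{lemma}

\begin{proof}
Let $\Phi_k(x)=k^{(d-1)/2}\tilde A(x)e^{ilk|x-o|}$, where $\tilde A\in C_c^\infty(\xi(U))$ will be chosen below. Define
\[
\Theta_k(v)=\int\sigma_v\,\Delta\Phi_k\,dx=\frac1{\sqrt{1+b^2}}\int_{\omega\cdot x=b}\Phi_k
=\frac{k^{(d-1)/2}}{\sqrt{1+b^2}}\int_{\omega^\perp}\tilde A(\xi(v)+y)\,e^{ilk\sqrt{\beta^2+|y|^2}}\,dy .
\]
For $\beta\ge1/4$, the phase has the single nondegenerate critical point $y=0$. So, uniformly in $v$,
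\[
\Theta_k(v)=c_l\,\frac{\beta^{(d-1)/2}}{\sqrt{1+b^2}}\,\tilde A(\xi(v))\,e^{ilk\beta}+\mathcal O(1/k),
\]
with a constant $c_l\neq0$. Since $\xi$ is a diffeomorphism on $\{\beta>0\}$, we can choose $\tilde A$ so that the leading term is $A(v)e^{ilk\beta}$. For $0\le\beta\le1/4$, we have $|y|\ge1/4$ on the support, because $\tilde A$ vanishes where $|x-o|\le1/2$. There $\Theta_k\to0$ uniformly, and $A=0$. Finally, $\Theta_k(-v)=\Theta_k(v)$. Altogether, $\Theta_k-Ae^{ilk\beta}\to0$ uniformly on $Z\setminus(-U)$.

It remains to integrate $\Theta_k$. Since $\Phi_k\in C_c^\infty(\Omega)$,
\[
\int\Theta_k\,d\nu_k=\int(T\nu_k)\,\Delta\Phi_k\,dx=\int(\Delta r)\,\Phi_k\,dx .
\]
This tends to zero, because $|x-o|$ is smooth and has no critical point on $\supp\tilde A$.
\end{proof}

\subsection{Steering the minimum-norm extension}

For $f\in\V$, define the seminorm
\[
[f]=\min\{\|\nu\|:\ f-T\nu\text{ is affine on }\X\}.
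\]
A neuron with $(w,b)\in\Sph^d$ is either some $\sigma_v$ or affine on $\X$, so $[f]\le\|f\|_\V$. By weak-$*$ compactness, the minimum is attained and $[\cdot]$ is lower semicontinuous under uniform convergence.

Let $\V_0=\{h\in\V:h=0\text{ on }D\}$. For $z\in B$, the points $z\pm2\tau e_1$ lie in $D$, and
\[
|\sigma_v(z+2\tau e_1)+\sigma_v(z-2\tau e_1)-2\sigma_v(z)|\le2\tau .
\]
This second difference annihilates affine functions, so
\begin{equation}\label{eq:poincare}
\|h\|_\infty\le\tau[h]\qquad(h\in\V_0).
\end{equation}
Moreover, a subset of $\V_0$ on which $[\cdot]$ is bounded is bounded in $\V$. Indeed, if $h=T\nu+\ell$ with $\ell$ affine, then $\ell=-T\nu$ on $D$, which bounds the coefficients of $\ell$.

For $r\in\V$, define
\[
m(r)=\inf_{h\in\V_0}\Big([r+h]-\frac{\|h\|_\infty}{2\tau}\Big),\qquad \dfc(r)=\|r\|_\V-m(r).
\]
The function $m$ is finite by \eqref{eq:poincare}, and it is $1$-Lipschitz on $\V$. For the constant function $1/2$ we have $m(1/2)=0$ and $\dfc(1/2)\le1/2$.

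A small \emph{defect} $\dfc(r)$ means that all cheap extensions of $r|_D$ are close to $r$. Taking $h=f-r$ in the definition of $m$ gives
\begin{equation}\label{eq:sharp}
f\in\V,\ \ f=r\text{ on }D\quad\Longrightarrow\quad\|f-r\|_\infty\le2\tau\big(\|f\|_\V-\|r\|_\V+\dfc(r)\big).
\end{equation}

\begin{lemma}\label{lem:step}
Let $r$ be smooth, let $U$ be a window, and let $g\in C_c^\infty(U)$ have constant sign. For every $s<s_*$ and $\varepsilon>0$ there is a smooth $u$ with $\|u\|_{\Cs^s}+\Gamma(u)\le\varepsilon$ and
\[
\|r+Tg+u\|_\V\le\|r\|_\V+\|g\|_1+\varepsilon,\qquad m(r+Tg+u)\ge m(r)+\|g\|_1-\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma g\ge0$, and put $M=[r]+\|g\|_1$. Choose $0<\gamma<1/2$ with $10\gamma M<\varepsilon$. Write a bar for the mean over a period. Choose even trigonometric polynomials $\chi$ and $q$ with
\[
0\le\chi\le1,\qquad\bar\chi\le\gamma,\qquad q\ge0,\qquad\bar q=1,\qquad\overline{q\chi}\ge1-\gamma .
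\]
For instance, take $\chi(t)=\cos^{2N}(t/2)$ with $N$ large, and then $q$ proportional to $\cos^{2N'}(t/2)$ with $N'$ much larger. Set
\[
g_k=g\,q(k\beta),\qquad u_k=Tg_k-Tg,\qquad r_k=r+Tg_k .
\]
Lemma~\ref{lem:small} gives $\|u_k\|_{\Cs^s}+\Gamma(u_k)\to0$. By the Riemann--Lebesgue lemma, $\|g_k\|_1\to\|g\|_1$, which gives the bound on the norm. It remains to prove
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}m(r_k)\ge m(r)+\|g\|_1-10\gamma M .
\end{equation}

\emph{Compactness.} Pass to a subsequence that realizes the lower limit. Let $h_k\in\V_0$ attain $m(r_k)$ up to $1/k$. By \eqref{eq:poincare},
\[
\tfrac12[h_k]-[r_k]\le m(r_k)+1/k\le[r_k]+1/k ,
\]
so $\limsup[h_k]\le4M$. Along a further subsequence, $h_k\to h$ uniformly, with $h\in\V_0$ and $[h]\le4M$.

Let $\mu_k$ be a measure attaining $[r_k+h_k]$. Moving its part on $-U$ to $U$ by $v\mapsto-v$ changes $T\mu_k$ by an affine function and does not increase $\|\mu_k\|$. So we may assume that $\mu_k$ vanishes on $-U$. Put $\nu_k=\mu_k-g_k$. This sequence is bounded, it vanishes on $-U$, and $T\nu_k-r-h_k$ is affine. In particular, Lemma~\ref{lem:visible} applies to it. Along a further subsequence, $\nu_k\to\nu$ weak-$*$. Then $T\nu-r-h$ is affine, so $\|\nu\|\ge[r+h]$.

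\emph{An oscillating test function.} We use a device familiar from homogenization \cite{Allaire}. Let $\Psi$ be smooth on $Z$ with $|\Psi|\le1$. Let $\zeta\in C_c^\infty(U)$ take values in $[0,1]$ and equal $1$ on $\supp g$. Define
\[
\Psi_k=\Psi+\chi(k\beta)\,\zeta\,(\varsigma-\Psi).
\]
At each point this is a convex combination of $\Psi$ and $\varsigma$, so $|\Psi_k|\le1$. Applying Lemma~\ref{lem:visible} to the nonzero frequencies of $\chi$, we get
\[
\int\Psi_k\,d\nu_k\longrightarrow\int\Psi\,d\nu+\bar\chi\int\zeta(\varsigma-\Psi)\,d\nu\ \ge\ \int\Psi\,d\nu-2\gamma\|\nu\| .
\]
On $\supp g$ we have $\varsigma\Psi_k\ge2\chi(k\beta)-1$. Therefore
\[
\int\Psi_kg_k\ge\int|g|\,q(k\beta)\big(2\chi(k\beta)-1\big)\longrightarrow(2\overline{q\chi}-1)\|g\|_1\ge(1-2\gamma)\|g\|_1 .
\]
Add these two estimates, use $\|\mu_k\|\ge\int\Psi_k\,d\mu_k$, and take the supremum over $\Psi$. This gives
\[
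\liminf\,[r_k+h_k]\ge(1-2\gamma)\big([r+h]+\|g\|_1\big)\ge[r+h]+\|g\|_1-10\gamma M ,
\]
where we used $[r+h]+\|g\|_1\le5M$. Subtracting $\|h_k\|_\infty/(2\tau)$, which tends to $\|h\|_\infty/(2\tau)$, proves \eqref{eq:liminf}. We take $u=u_k$ with $k$ large.
\end{proof}

\begin{proposition}\label{prop:steer}
Let $r$ and $G=Tg$ be smooth, with $g\in L^1(Z^\circ)$. Let $E\subset\X$ be finite, $s<s_*$ and $\varepsilon>0$. There is a smooth $u$, vanishing on $E$, such that
\[
\|u\|_{\Cs^s}+\Gamma(u)\le\varepsilon,\qquad\|r+G+u\|_\V\le\|r\|_\V+\|g\|_1+\varepsilon,\qquad\dfc(r+G+u)\le\dfc(r)+\varepsilon .
\]
\end{proposition}

\begin{proof}
Let $\varepsilon'>0$. Approximate the positive and negative parts of $g$ by nonnegative functions in $C_c^\infty(Z^\circ)$, and split them by a partition of unity. This gives smooth $g_1,\dots,g_N$, each of constant sign and compactly supported in a window, with
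\[
\Big\|g-\sum_ig_i\Big\|_1\le\varepsilon',\qquad\sum_i\|g_i\|_1\le\|g\|_1+\varepsilon' .
\]
Apply Lemma~\ref{lem:step} to $g_1,\dots,g_N$ in turn, with tolerance $\varepsilon'/N$, and let $u'$ be the sum of the perturbations. Then $\|u'\|_{\Cs^s}+\Gamma(u')\le\varepsilon'$. The function $r'=r+\sum_iTg_i+u'$ has norm at most $\|r\|_\V+\|g\|_1+2\varepsilon'$ and defect at most $\dfc(r)+2\varepsilon'$.

For $e\in E$, fix a smooth $\psi_e$, independent of $\varepsilon'$, that equals $1$ at $e$ and $0$ on the rest of $E$. Put $u=u'-\sum_eu'(e)\psi_e$. Then $u$ vanishes on $E$ and $\|r+G+u-r'\|_\V=\mathcal O(\varepsilon')$. By Lemma~\ref{lem:gamma}, $\|u\|_{\Cs^s}+\Gamma(u)\to0$ as $\varepsilon'\to0$. Since $\dfc$ is $2$-Lipschitz on $\V$, a small enough $\varepsilon'$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:runge}}

We raise bumps of the wrong sign inside $B$, one after another and in small increments. The center of a bump becomes a node only after the next bump is complete.

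Recall that $z_0$ is the center of $B$. Choose further points $z_1,z_2,\ldots\in B$, and functions $\psi_k\in C_c^\infty(B)$, $k\ge0$, with values in $[0,1]$, pairwise disjoint supports and $\psi_k(z_k)=1$. Define recursively
\[
c_k=\sum_{l<k}\|G_l\|_\V,\qquad G_0=\psi_0,\qquad G_k=-(1+c_k)\psi_k\quad(k\ge1),
\]
so that $c_0=0$. By Lemma~\ref{lem:rep}, there is an integer $M_k\ge1$ such that $G_k/M_k=Tg$ for some $g\in L^1(Z^\circ)$ with $\|g\|_1\le1/2$. Put $x_0=z_0+\tau e_1\in D$ and $E_0=\{x_0\}$.

\paragraph{The construction.} At stage $i\ge1$ we have an index $k_i$, a number $t_i\in[0,1]$, and a smooth function
\begin{equation}\label{eq:ri}
r_i=\tfrac12-\psi_0+\sum_{l<i}u_l+G_0+\dots+G_{k_i}+t_iG_{k_i+1}.
\end{equation}
We start with $k_1=0$ and $t_1=0$, so that $r_1=1/2$. We maintain the bound $\dfc(r_i)\le\frac12+\sum_{1\le l<i}2^{-l-2}<1$. Each stage has three steps.

\emph{Step 1: counters.} If $t_i<1$, put $k_{i+1}=k_i$ and $t_{i+1}=t_i+1/M_{k_i+1}$. If $t_i=1$, put $k_{i+1}=k_i+1$ and $t_{i+1}=0$.

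\emph{Step 2: nodes.} Write $c=c_{k_{i+1}}$. There are a finite set $P_i\subset D$ and a number $\epsilon_{i+1}>0$ such that
\begin{equation}\label{eq:pin}
\|f\|_\V\le\|r_i\|_\V+c+3\ \text{ and }\ \max_{P_i}|f-r_i|\le\epsilon_{i+1}\quad\Longrightarrow\quad\|f-r_i\|_\infty<2\tau(c+5).
\end{equation}
Suppose not. Take increasing finite sets with dense union in $D$, and tolerances tending to zero. By (V1), a subsequence of the counterexamples converges uniformly to some $f$ with $f=r_i$ on $D$, $\|f\|_\V\le\|r_i\|_\V+c+3$ and $\|f-r_i\|_\infty\ge2\tau(c+5)$. This contradicts \eqref{eq:sharp}.

Enlarge $P_i$ if necessary so that $P_i\not\subset E_{i-1}$, and put
\[
E_i=E_{i-1}\cup P_i\cup\{z_l:l<k_i\}.
\]

\emph{Step 3: perturbation.} If $t_i=1$, put $u_i=0$, so that $r_{i+1}=r_i$. Otherwise, let $u_i$ be given by Proposition~\ref{prop:steer} with
\[
r=r_i,\qquad G=G_{k_i+1}/M_{k_i+1},\qquad E=E_i,\qquad s=s_*-1/i,\qquad\varepsilon=2^{-i-2}.
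\]
In both cases the bound on the defect persists, and
\begin{equation}\label{eq:incr}
\|r_{i+1}\|_\V\le\|r_i\|_\V+1 .
\end{equation}

\paragraph{The target.} Define
\[
F=\tfrac12-\psi_0+\sum_{i\ge1}u_i .
\]
The series converges in $\Cs^s$ for every $s<s_*$, and $\sum_i\|u_i\|_\infty\le1/4$. Hence $\|F\|_\infty\le3/4$, $F(z_0)\le-1/4$, and $F\ge1/4$ on $D\cup\{z_1,z_2,\dots\}$. By Lemma~\ref{lem:gamma}, $\Gamma(F)\le\Gamma(\frac12-\psi_0)+\frac14<\infty$.

The functions $u_l$ with $l\ge i$ vanish on $E_i$, and $E_i\cap B=\{z_l:l<k_i\}$. Therefore \eqref{eq:ri} gives
\[
F=r_i-\sum_{l<k_i}G_l\ \text{ on }E_i,\qquad F=r_i\ \text{ on }P_i .
\]
Let $N(E_i)$ be the least norm of an interpolant of $F$ on $E_i$. We have shown that $N(E_i)\le\|r_i\|_\V+c_{k_i}$. In particular $N(E_1)\le1/2$, and $F(x_0)=1/2$.

\paragraph{The sign error.} Put $\epsilon_1=1/4$. We claim that, for every $i\ge1$,
\begin{equation}\label{eq:claim}
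\|f\|_\V\le N(E_i)+2\ \text{ and }\ \max_{E_{i-1}}|f-F|\le\epsilon_i\quad\Longrightarrow\quad f(z_{k_i})F(z_{k_i})<0 .
\end{equation}
For $i=1$, the Lipschitz bound gives $f(z_0)\ge\frac14-\frac52\tau>0$, while $F(z_0)<0$.

Let $i\ge2$ and write $k=k_i$. By \eqref{eq:incr}, $\|f\|_\V\le\|r_{i-1}\|_\V+c_k+3$. So \eqref{eq:pin}, at stage $i-1$, gives
\[
\|f-r_{i-1}\|_\infty<2\tau(c_k+5)\le\tfrac14+\tfrac1{20}c_k .
\]
In both cases of Step 1, the bump $G_k$ has coefficient $1$ in $r_{i-1}$. If $k=0$, then $r_{i-1}(z_0)\ge1/4$ and $c_0=0$, so $f(z_0)>0>F(z_0)$. If $k\ge1$, then $r_{i-1}(z_k)\le\frac34-(1+c_k)$, so $f(z_k)<0<F(z_k)$. This proves \eqref{eq:claim}.

\paragraph{Enumeration.} List the points of $E_0$, $E_1\setminus E_0$, $E_2\setminus E_1,\dots$ in this order as $x_0,x_1,\dots$. Each block contains at most one of the points $z_k$, and we list that point first in its block. Since $k_i\to\infty$, every $z_k$ appears. Define $j_k$ by $x_{j_k}=z_k$, and put $\delta_j=\epsilon_i$ when $x_j\in E_i\setminus E_{i-1}$.

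For such $j$ we have $E_{i-1}\subset\{x_0,\dots,x_{j-1}\}$ and $N_j\le N(E_i)$, and the first marked node after $x_j$ is $z_{k_i}$. Thus \eqref{eq:claim} implies (R3). Properties (R1) and (R2) were established above. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{The distribution}

Put $\lambda_0=\kappa(1/8)/24$ and $\tau=\min\{1/40,\lambda_0/2\}$. Choose $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\gamma\le1/36,\qquad\gamma\sqrt{d+1}\le\lambda_0/2,\qquad\gamma^2(1+1/\lambda_0)<1/576 .
\end{equation}
Apply Theorem~\ref{thm:runge} with this $\tau$. Let $\eta=\Lambda^{-1}\circ F$, that is, $\eta=F$ or $\eta=\tanh(F/2)$. Then $\eta\in\Cs^s$ for all $s<s_*$, $\|\eta\|_\infty\le3/4$, and $|\eta(x_j)|\ge\tanh(1/8)>1/9$.

The marginal will be $\rho_X=\sum_j\pi_j\boldsymbol\delta_{x_j}$. Write $\widehat\pi_j$ for the empirical frequency of $x_j$, and $\widehat p_j$ for the mean of the labels observed there. Put
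\[
K_j=1+\max\{\phi(t):|t|\le\sqrt{d+1}\,(N_j+1)\}.
\]
For $k\ge0$ and $I=j_k-1$, call a sample \emph{$k$-accurate} if the following hold.
\begin{itemize}
\item[(S1)] $\pi_i/2\le\widehat\pi_i\le2\pi_i$ and $|\widehat p_i|\le7/8$ for $0\le i\le I$, and $\widehat p_0\ge1/5$.
\item[(S2)] $|\Lambda(\widehat p_i)-F(x_i)|\le\delta_j/2$ for $0\le i\le I$ and $1\le j\le I$.
\item[(S3)] For $1\le j\le I$, some $f$ with $\|f\|_\V\le N_j+1/2$ satisfies $f(x_i)=\Lambda(\widehat p_i)$ for all $i\le j$.
\end{itemize}
The conditions on the $\widehat p_i$ hold as soon as $\max_{i\le I}|\widehat p_i-\eta(x_i)|$ is small enough. Indeed, $\eta(x_0)\ge\tanh(1/4)>1/5$, and the least norm of an interpolant on a finite set is a norm of the prescribed values.

We choose the masses recursively, starting from $\pi_1=\gamma/8$. Given $\pi_j$ with $j\ge1$, put
\[
\lambda_j=\frac{\kappa(\delta_{j+1}/2)\,\pi_j}{8(N_{j+1}+1)},\qquad\text{and choose}\qquad0<\pi_{j+1}\le\min\Big\{\frac{\pi_j}2,\frac{\lambda_j}{8K_j}\Big\}.
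\]
When $j+1=j_k$ is marked, we require in addition that $\pi_{j_k}=1/(8n_k)$. Here $n_k$ is an integer so large that, with $I=j_k-1$,
\begin{equation}\label{eq:nk}
\log n_k\ge\max\{I+2,\,144K_I\},
\end{equation}
and that a sample of any size $n\ge n_k$ is $k$-accurate with probability at least $3/4$. Finally, $\pi_0=1-\sum_{j\ge1}\pi_j\ge1/2$.

This choice is not circular. Whatever the later masses are, each of $x_0,\dots,x_I$ has mass at least $\pi_I$. Chebyshev's inequality then gives a sufficient sample size that does not depend on the later masses.

Fix $k$ and $n\ge n_k$, and let $I=j_k-1$. Let $\mathcal A_{k,n}$ be the event that the sample is $k$-accurate and that
\[
\sum_{i>I}\widehat\pi_i<8\pi_{I+1}=1/n_k .
\]
The left side has mean at most $2\pi_{I+1}$. By Markov's inequality, $\mathbb P(\mathcal A_{k,n})\ge1/2$. On this event,
\begin{equation}\label{eq:tail}
\sum_{i>j}\widehat\pi_i\le8\pi_{j+1}\qquad(0\le j\le I).
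\end{equation}
If $n=n_k$, then moreover no node beyond $x_I$ is observed.

\begin{lemma}\label{lem:path}
Suppose that $\mathcal A_{k,n}$ holds, that $W\ge I+2$, and that either $n=n_k$ or $\lambda\ge K_I/n_k$. Then every two-layer solution of \eqref{eq:erm} satisfies $\widehat f\eta<0$ at one of $x_{j_0},\dots,x_{j_k}$. In particular, $\E(\widehat f)\ge1/(72n_k)$.
\end{lemma}

The last assertion follows from the first, because each of these nodes has mass at least $1/(8n_k)$ and $|\eta|>1/9$ there. We prove the first assertion separately for large and small $\lambda$.

\subsubsection{Proof of Lemma \ref{lem:path} for $\lambda\ge\lambda_0$}

By \eqref{eq:tail}, the nodes other than $x_0$ have total empirical mass at most $\gamma$. So the mean of all labels is at least $(1-\gamma)/5-\gamma\ge1/6$. Consider the network whose only nonzero parameter is the output bias $t=1/(24(1+\lambda))$. By (L2),
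\begin{equation}\label{eq:const}
\min J\le\phi(0)-\frac t{12}+(1+\lambda)t^2=\phi(0)-\frac1{576(1+\lambda)} .
\end{equation}

Now let $f=f(\cdot;\bt)$ be any two-layer network with $f(x_{j_0})\le0$. Let $c$ be its output bias and $A=\sum_i|a_i||(w_i,b_i)|$. Then
\[
|\bt|^2\ge c^2+2A,\qquad f(x_0)\le\tau A,\qquad\|f\|_\infty\le|c|+\sqrt{d+1}\,A .
\]
Since $\widehat p_0>0$, (L1) and (L2) give $C_{\widehat p_0}(f(x_0))\ge\phi(0)-2\tau A$. Using (L2) at the other nodes, we obtain
\[
J(\bt)\ge\phi(0)-2\tau A-2\gamma\big(|c|+\sqrt{d+1}\,A\big)+\lambda(c^2+2A)\ge\phi(0)-\frac{\gamma^2}\lambda ,
\]
because $\tau+\gamma\sqrt{d+1}\le\lambda$. By \eqref{eq:gamma}, this exceeds the right side of \eqref{eq:const}. Hence every solution has $\widehat f(x_{j_0})>0$, whereas $\eta(x_{j_0})<0$.

\subsubsection{Proof of Lemma \ref{lem:path} for $\lambda<\lambda_0$}

Let $j$ be the smallest index in $\{1,\dots,I\}$ with $\lambda\ge\lambda_j$, and let $j=I$ if there is none. In both cases $\lambda<\lambda_{j-1}$, so
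\begin{equation}\label{eq:lam}
\lambda<\frac{\kappa(\delta_j/2)\,\pi_{j-1}}{8(N_j+1)} .
\end{equation}
For $j=1$ this uses $\delta_1=1/4$, $N_1\le1/2$ and $\pi_0\ge1/2$. We also have
\begin{equation}\label{eq:negl}
K_j\sum_{i>j}\widehat\pi_i\le\lambda .
\end{equation}
If $\lambda\ge\lambda_j$, this follows from \eqref{eq:tail} and the choice of $\pi_{j+1}$. Otherwise $j=I$, and either the sum vanishes or $\lambda\ge K_I/n_k$.

By (S3) and (V2), there is a network $\bt'$ of width $j+2\le W$, with $|\bt'|^2\le2N_j+1$, that takes the value $\Lambda(\widehat p_i)$ at $x_i$ for every $i\le j$. Its variation norm is at most $N_j+1$. By (V1), its loss at any observation is therefore at most $K_j$. Using $J(\widehat\bt)\le J(\bt')$, $\phi\ge0$ and \eqref{eq:negl}, we get
\begin{equation}\label{eq:basic}
\sum_{i\le j}\widehat\pi_i\Big(C_{\widehat p_i}\big(\widehat f(x_i)\big)-C_{\widehat p_i}\big(\Lambda(\widehat p_i)\big)\Big)+\lambda|\widehat\bt|^2\le2\lambda(N_j+1).
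\end{equation}

All terms on the left are nonnegative. So $|\widehat\bt|^2\le2N_j+2$, and (V2) gives $\|\widehat f\|_\V\le N_j+2$. For $i\le j-1$ we have $\widehat\pi_i\ge\pi_{j-1}/2$. By \eqref{eq:lam}, the $i$th bracket in \eqref{eq:basic} is then smaller than $\kappa(\delta_j/2)$. Thus $|\widehat f(x_i)-\Lambda(\widehat p_i)|<\delta_j/2$, and (S2) gives
\[
|\widehat f(x_i)-F(x_i)|\le\delta_j\qquad(0\le i\le j-1).
\]
By (R3), $\widehat f$ has the wrong sign at the first marked node after $x_j$. Since $j<j_k$, that node is one of $x_{j_0},\dots,x_{j_k}$. \qed

\subsubsection{Conclusion of the proof}

The integers $n_k$ tend to infinity. By \eqref{eq:nk}, $W\ge\log n$ and $n\ge n_k$ imply $W\ge I+2$. Part (i) is therefore Lemma~\ref{lem:path} with $n=n_k$.

For part (ii), take $n=\lfloor(n_k/K_I)^{1/\alpha}\rfloor$. Since $\alpha<1$, \eqref{eq:nk} gives $n\ge n_k$ for all large $k$. Moreover,
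\[
\frac{K_I}{n_k}\le n^{-\alpha}\le\frac{2K_I}{n_k}.
\]
So Lemma~\ref{lem:path} applies to every $\lambda\ge n^{-\alpha}$. On $\mathcal A_{k,n}$ it gives
\[
\E(\widehat f)\ge\frac1{72n_k}\ge\frac{n^{-\alpha}}{144K_I}\ge\frac{n^{-\alpha}}{\log n}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The argument uses fixed regularization and uniform convergence, as for kernel classifiers \cite{KB,PRB}, together with compactness of norm balls, as in \cite{PPW}.

Let $\mathcal K_L(M)$ be the uniform closure of the depth-$L$ networks of any width with $|\bt|^2\le M$. Frobenius norms bound operator norms, so these functions are uniformly bounded and uniformly Lipschitz. Hence $\mathcal K_L(M)$ is compact. The identity $t=\sigma(t)-\sigma(-t)$ gives $\mathcal K_L(M)\subset\mathcal K_{L+1}(2M+2)$.

Let $S=\supp\rho_X$. By continuity, $|\eta|\ge\delta$ on $S$. In cases (a) and (b), put $F=\Lambda\circ\eta$. In case (c), let $F$ be a smooth function equal to $\sgn\eta$ on $S$. In each case $F\in\mathcal K_L(M)$ for some $M$. This follows from (V3) and (V1) in cases (a) and (c), and from $\Gamma(F)<\infty$ in case (b).

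Write $\mathcal R_\phi(f)=\int C_{\eta(x)}(f(x))\,d\rho_X(x)$. For $x\in S$, the value $F(x)$ minimizes $C_{\eta(x)}$, and no $t$ with $t\sgn F(x)<|F(x)|$ does. So if $f$ is continuous and $fF\le0$ at some point of $S$, then $\mathcal R_\phi(f)>\mathcal R_\phi(F)$. The set of such $f$ in $\mathcal K_L(M+3)$ is compact. Hence there is $\varepsilon>0$ such that $\mathcal R_\phi\ge\mathcal R_\phi(F)+\varepsilon$ on that set.

Fix $0<\lambda<\varepsilon/(M+3)$. Choose a network $f_0$, of some width $W_0$, with squared parameter norm at most $M$ and $\mathcal R_\phi(f_0)\le\mathcal R_\phi(F)+\lambda$. Comparison with $\bt=0$ shows that all solutions lie in the compact set $\mathcal K=\mathcal K_L(\max\{M,\phi(0)/\lambda\})$, which also contains $f_0$. By Hoeffding's inequality on a finite cover of $\mathcal K$, with probability at least $1-Ce^{-cn}$ the empirical risk is within $\lambda$ of $\mathcal R_\phi$ throughout $\mathcal K$. On that event, for $W\ge W_0$, every solution satisfies
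\[
\mathcal R_\phi(\widehat f)+\lambda|\widehat\bt|^2\le\mathcal R_\phi(f_0)+\lambda M+2\lambda\le\mathcal R_\phi(F)+\lambda(M+3).
\]
Thus $\widehat f\in\mathcal K_L(M+3)$ and $\mathcal R_\phi(\widehat f)<\mathcal R_\phi(F)+\varepsilon$. It follows that $\widehat fF>0$ on $S$, so $\E(\widehat f)=0$. \qed

\end{document}
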